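\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\renewcommand{\abstractname}{}
\title{The exact limit of unconstrained vibrational control\\ in linear $H_\infty$ problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find all $H_\infty$ levels attainable in a linear time-invariant plant when
periodic zero-mean vibrations of any amplitude and frequency may be added to all
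entries of its state matrix. The cost has a nonzero state weight, a unit control
weight and no cross terms. The criterion is explicit, covers state feedback and
feedback from an output with separate additive noise, and involves the state
matrix only through its trace. It is necessary even for nonlinear causal
controllers. For state feedback it holds exactly when a single fast harmonic can
give the Riccati equation a positive definite stabilizing periodic solution.
We also sharpen the averaging theorem of Safonov and Strygin for this equation.
\end{abstract}

A control system has to keep the effect of external disturbances small. For a
given linear plant there is a level of attenuation that no feedback can improve.
To go below that level one has to alter the plant, and one way of doing so is to
make its parameters oscillate.

This is the method of vibrational control of S.~M.~Meerkov \cite{M}, who showed
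that $\dot x=Ax$, with $A$ nonderogatory, can be stabilized by zero-mean
vibrations if and only if $\tr A<0$. Pole placement by vibrations is studied in
\cite{KMP}, and stabilization by skew-symmetric terms in \cite{CDI,DF}.
L.~A.~Safonov and V.~V.~Strygin \cite{SS} brought the method to $H_\infty$
problems. For a prescribed fast harmonic vibration they proved that the Riccati
equation has a positive definite stabilizing solution whenever its average has
one. Later works estimate the influence of disturbances on a given oscillating
system \cite{WN,CTM,ZF}, or give sufficient conditions under which vibrations
improve robustness \cite{QNBP}. To our knowledge, the best $H_\infty$ level that
vibrations can produce has not been determined.

Here we determine it, for a constant plant and unconstrained vibrations.
Theorem~1 is preparatory and sharpens the averaging theorem of \cite{SS}. The main
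results are Theorems~2 and~3. Theorem~2 replaces the sufficient condition of
\cite{SS}, which has to be tested for each vibration separately, by a necessary
and sufficient condition on the plant. Theorem~3 solves the same problem when
only a noisy output is measured.

We work with the system
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
\dot x=(A+V(t))x+B_1u+B_2w,\\
z=Lx,\qquad y=Mx+v,
\end{array}
\right.\qquad t\ge0 .
\end{equation}
Here $x\in{\bf R}^n$ is the state, $u$ the control, $w$ the disturbance and $v$
the measurement noise. The real matrices $A,B_1,B_2,L,M$ are constant, and
$L\ne0$ throughout. We do not assume that the plant is stabilizable or detectable.

A {\it vibration} is a locally integrable real matrix function $V$ such that
\begin{equation}\label{vib}
\inf_{t\ge0}\int_0^t\tr V(s)\,ds>-\infty .
\end{equation}
This class contains all periodic functions with zero mean, fast or slow, and
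their finite sums. We write $A_V=A+V(t)$.

A {\it controller} is a causal map, possibly nonlinear, that produces a locally
square integrable $u$ from $x$ (state feedback) or from $y$ (output feedback).
We require the closed loop to have exactly one solution on each interval $[0,T]$,
for every $x(0)$ and all square integrable $w,v$. For state feedback we set $v=0$.
A vibration and a controller {\it attain the level} $\gamma>0$ if there are
$\delta,\beta>0$ such that
\begin{equation}\label{level}
\int_0^T\bigl(\delta|x|^2+|z|^2+|u|^2\bigr)dt\le
\beta|x(0)|^2+\gamma^2\int_0^T\bigl(|w|^2+|v|^2\bigr)dt
\end{equation}
for all $T$, $x(0)$, $w$, $v$. The {\it gain} of a linear closed loop is the
$L_2$ norm of the map $(w,v)\mapsto(z,u)$ at zero initial state. By superposition,
an exponentially stable linear closed loop with bounded coefficients and gain less
than $\gamma$ satisfies (\ref{level}). All controllers constructed below are of
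this kind.

Put
$$
G=B_1B_1^\top,\quad E=\gamma^{-2}B_2B_2^\top,\quad C=L^\top L,\quad
N=\gamma^2M^\top M,
$$
and, for $0\le\theta\le1$,
$$
E_\theta=E-\theta G,\qquad C_\theta=C-(1-\theta)N,
$$
$$
\cR_\theta[X]=\dot X+A_V^\top X+XA_V+XE_\theta X+C_\theta .
$$
The Riccati equation of the state feedback problem is $\cR_1[R]=0$. A symmetric
solution is {\it stabilizing} if $\dot x=(A_V+E_1R)x$ is exponentially stable.
The link with (\ref{level}) is the usual completion of squares \cite{BB,DGKF}.
For symmetric $X(t)$ and $r=w-\gamma^{-2}B_2^\top Xx$,
\begin{equation}\label{squares}
\frac d{dt}\,x^\top Xx+|z|^2+|u|^2-\gamma^2|w|^2
=x^\top\cR_1[X]x+|u+B_1^\top Xx|^2-\gamma^2|r|^2 .
\end{equation}

Let $\|\cdot\|_*$ denote the sum of the singular values. Our criteria use the
function
\begin{equation}\label{h}
h(\theta)=
\begin{cases}
\tr A+\bigl\|C_\theta^{1/2}E_\theta^{1/2}\bigr\|_*
 &\text{if }E_\theta\ge0\text{ and }C_\theta\ge0,\\
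-\infty&\text{otherwise.}
\end{cases}
\end{equation}
We shall see that $\gamma$ is attainable by state feedback if and only if
$h(1)<0$, and by output feedback if and only if $h<0$ on all of $[0,1]$.

The function $h$ has the variational description
\begin{equation}\label{var}
2h(\theta)=\inf_{P>0}f_\theta(P),\qquad
f_\theta(P)=2\tr A+\tr(E_\theta P)+\tr(C_\theta P^{-1}).
\end{equation}
This is a form of Alberti's formula \cite{Al}, and we recall the argument. If
$a^\top E_\theta a<0$, take $P=I+saa^\top$ and let $s\to\infty$. If
$a^\top C_\theta a<0$, take the inverse matrix. When $E_\theta,C_\theta\ge0$, we
have, with $\|\cdot\|_F$ the Frobenius norm,
$$
2\|C_\theta^{1/2}E_\theta^{1/2}\|_*\le
2\|C_\theta^{1/2}P^{-1/2}\|_F\|P^{1/2}E_\theta^{1/2}\|_F\le
\tr(E_\theta P)+\tr(C_\theta P^{-1}).
$$
For $E_\theta,C_\theta>0$ equality holds at
$P=E_\theta^{-1/2}(E_\theta^{1/2}C_\theta E_\theta^{1/2})^{1/2}E_\theta^{-1/2}$.
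In the semidefinite case, add $\eta I$ to both matrices, which can only increase
the infimum, and let $\eta\downarrow0$. In particular, $h$ is concave.

Fast vibrations are handled by the standard change of variables \cite{M,SS}. Let
$\Psi(\tau)$ be a smooth invertible $2\pi$-periodic matrix function. Write
$\tau=t/\ve$, denote $d/d\tau$ by a prime, and take
\begin{equation}\label{V}
V(t)=-\ve^{-1}\Psi^{-1}(\tau)\Psi'(\tau).
\end{equation}
In the variable $\xi=\Psi x$ the term of order $\ve^{-1}$ disappears.
Correspondingly, for symmetric $Y(\tau)$,
\begin{equation}\label{change}
\cR_\theta[\Psi^\top Y\Psi]=\Psi^\top\bigl(\ve^{-1}Y'+\cH_\theta(\Psi,Y)\bigr)\Psi,
\end{equation}
where
$$
\cH_\theta(\Psi,Y)=(\Psi A\Psi^{-1})^\top Y+Y\Psi A\Psi^{-1}
+Y\Psi E_\theta\Psi^\top Y+\Psi^{-\top}C_\theta\Psi^{-1}.
$$
The choice $\Psi=\exp(K\cos\tau)$ gives the vibration
$V=\ve^{-1}\sin(t/\ve)K$ considered in \cite{SS}.

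Thus $\cR_1[R]=0$ becomes an equation of the form
\begin{equation}\label{per}
Y'+\ve\bigl(\cA^\top Y+Y\cA-Y\cD Y+\cC\bigr)=0 .
\end{equation}
We study (\ref{per}) for arbitrary $2\pi$-periodic locally integrable
coefficients, with $\cD$ and $\cC$ symmetric. A bar denotes the mean over a
period, so the averaged equation is
\begin{equation}\label{are}
\bar\cA^\top Y+Y\bar\cA-Y\bar\cD Y+\bar\cC=0 .
\end{equation}
A symmetric solution of (\ref{per}) is stabilizing if $\xi'=\ve(\cA-\cD Y)\xi$ is
exponentially stable. A symmetric solution of (\ref{are}) is stabilizing if
$\bar\cA-\bar\cD Y$ is Hurwitz.

\begin{theorem}
{\rm(i)} Let (\ref{are}) have a stabilizing solution $Y_0$. Then for all small
$\ve>0$ equation (\ref{per}) has a stabilizing $2\pi$-periodic solution, given by
a uniformly convergent series $Y_0+\sum_{k\ge1}\ve^kY_k(\tau)$. It is positive
definite if $Y_0>0$.

{\rm(ii)} Let $\cD=\cG-\gamma^{-2}\cF$, where $\cG(\tau),\cF(\tau),\cC(\tau)\ge0$.
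Assume that $(\bar\cA,\bar\cG)$ is stabilizable and $(\bar\cC,\bar\cA)$ is
observable. If (\ref{per}) has a positive definite $2\pi$-periodic solution for
each term of a sequence $\ve_k\downarrow0$, then (\ref{are}) has a positive
definite stabilizing solution when $\gamma$ is replaced by any $\gamma_1>\gamma$.
\end{theorem}

For continuous coefficients and $Y_0>0$, existence and an asymptotic expansion
are due to \cite{SS}. Part (i) adds convergence, by Poincar\'e's classical method.
Part (ii) is a converse.

\medskip
{\it Proof.} (i) Let $Y(\tau;S,\ve)$ solve (\ref{per}) with $Y(0)=S=S^\top$. For
complex $(S,\ve)$ near $(Y_0,0)$ the Picard iterations converge uniformly on
$[0,2\pi]$. Hence $Y$ is holomorphic in $(S,\ve)$ with values in the continuous
functions on $[0,2\pi]$. The solution is periodic if the bracket in (\ref{per})
has zero mean over $[0,2\pi]$.

This mean is holomorphic in $(S,\ve)$, and for $\ve=0$ it is the left side of
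(\ref{are}) at $S$. Its derivative in $S$ at $(Y_0,0)$ is the Lyapunov operator of
the Hurwitz matrix $\bar\cA-\bar\cD Y_0$, which is invertible. The implicit
function theorem gives a holomorphic zero $S(\ve)$, real for real $\ve$, with
$S(0)=Y_0$. The Taylor series of $Y(\cdot\,;S(\ve),\ve)$ is the required series.

The monodromy matrix of $\xi'=\ve(\cA-\cD Y)\xi$ equals
$I+2\pi\ve(\bar\cA-\bar\cD Y_0+O(\ve))$. Its spectrum therefore lies in the open
unit disc for small $\ve>0$. Positivity follows from the uniform convergence
$Y\to Y_0$.

(ii) Let $S_k(\tau)$ be the inverse of the solution for $\ve_k$, and let
$m_k=\max_\tau\|S_k(\tau)\|$. Then
\begin{equation}\label{inv}
S_k'=\ve_k\bigl(\cA S_k+S_k\cA^\top+S_k\cC S_k-\cD\bigr),
\end{equation}
and the bracket has zero mean. Since $S_k\cC S_k\ge0$, taking traces shows that
this term has $L_1$ norm $O(1+m_k)$ over a period. So the variation of $S_k$ over
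a period is $O(\ve_k(1+m_k))$.

Suppose that $m_k\to\infty$ along a subsequence. Passing to a further subsequence,
$S_k/m_k$ tends uniformly to a constant $\hat S\ge0$ of norm one. Dividing the
mean of the bracket in (\ref{inv}) by $m_k^2$ gives $\hat S\bar\cC\hat S=0$, so
$\bar\cC\hat S=0$. Dropping the quadratic term and dividing by $m_k$ gives
$\bar\cA\hat S+\hat S\bar\cA^\top\le0$. The quadratic form of this semidefinite
matrix vanishes on $\ker\hat S$, so the matrix itself vanishes there. Thus
$\ker\hat S$ is invariant under $\bar\cA^\top$. The range of $\hat S$ is then a
nonzero $\bar\cA$-invariant subspace of $\ker\bar\cC$, contrary to observability.

Hence a subsequence of $S_k$ tends uniformly to a constant $S_\infty\ge0$, and
$$
\Lambda(S_\infty)=-\gamma^{-2}\bar\cF,\qquad\text{where}\quad
\Lambda(S)=\bar\cA S+S\bar\cA^\top+S\bar\cC S-\bar\cG .
$$
By stabilizability, the linear-quadratic Riccati equation
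$\bar\cA^\top Y+Y\bar\cA-Y\bar\cG Y+\bar\cC+I=0$ has a positive definite solution.
Its inverse $S_\circ$ satisfies $\Lambda(S_\circ)=-S_\circ^2<0$. The map $\Lambda$
is convex in the matrix order. With $\lambda=\gamma^2/\gamma_1^2$, the matrix
$S=\lambda S_\infty+(1-\lambda)S_\circ>0$ therefore satisfies
$\Lambda(S)+\gamma_1^{-2}\bar\cF<0$.

We now use a standard fact \cite[Ch.~14]{ZD}. If $\bar\cC\ge0$, the pair
$(\bar\cA^\top,\bar\cC)$ is controllable, and
$\bar\cA S+S\bar\cA^\top+S\bar\cC S+Q<0$ for symmetric $S,Q$, then the
corresponding equation has a solution $S_+\ge S$ such that
$-(\bar\cA^\top+\bar\cC S_+)$ is Hurwitz. Take
$Q=\gamma_1^{-2}\bar\cF-\bar\cG$. Then $S_+^{-1}>0$ solves (\ref{are}) at the level
$\gamma_1$. It is stabilizing because
$\bar\cA+QS_+^{-1}=-S_+(\bar\cA^\top+\bar\cC S_+)S_+^{-1}$.
\eop

From now on the vibration is ours to choose. We begin with state feedback.

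\begin{theorem}
For system (\ref{sys}) with $L\ne0$, and for any $\gamma>0$, the following are
equivalent.
\begin{enumerate}
\item[\rm(a)] $h(1)<0$. That is, either $\gamma^{-2}B_2B_2^\top-B_1B_1^\top$ has a
negative eigenvalue, or it is positive semidefinite and
$$
\tr A+\bigl\|L(\gamma^{-2}B_2B_2^\top-B_1B_1^\top)^{1/2}\bigr\|_*<0 .
$$
\item[\rm(b)] Some vibration and some state feedback controller attain the level
$\gamma$.
\item[\rm(c)] There is a constant matrix $K$ with $\tr K=0$ such that, for
$V=\ve^{-1}\sin(t/\ve)K$ and all small $\ve>0$, the equation $\cR_1[R]=0$ has a
positive definite stabilizing $2\pi\ve$-periodic solution.
\end{enumerate}
In {\rm(c)}, the feedback $u=-B_1^\top Rx$ gives an exponentially stable closed
loop with gain less than $\gamma$.
\end{theorem}

{\it Proof.} (a)$\Rightarrow$(c). We adapt the rotation used for stabilization in
\cite{CDI,DF}. It will be applied to the whole Riccati expression, in a metric
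supplied by (\ref{var}).

Choose $P>0$ with $f_1(P)<0$. Statement (c) is invariant under constant changes
of coordinates, so after replacing $x$ by $P^{1/2}x$ we may assume $P=I$. Then
$$
S=A+A^\top+E_1+C
$$
has negative trace. Every real symmetric matrix is orthogonally similar to one
with equal diagonal entries (\cite{Fi}; see \cite[Corollary 3]{DF}). So we may
assume that all $S_{ii}<0$. Since $C\ne0$, a further small rotation moves all
basis vectors out of $\ker C$. We then have $S_{ii}<0$ and $C_{ii}>0$ for all $i$.

Let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and
$K_0=\diag(J,2J,\ldots,\lfloor n/2\rfloor J)$, with an additional $1\times1$ zero
block if $n$ is odd. Take $K=\kappa K_0$ and $\Psi=\exp(K\cos\tau)$. Since $\Psi$
is orthogonal, the coefficients of (\ref{per}) are
$$
\cA=\Psi A\Psi^{-1},\qquad \cD=-\Psi E_1\Psi^{-1},\qquad \cC=\Psi C\Psi^{-1}.
$$
The operator $Y\mapsto K_0Y-YK_0$ is skew-adjoint for the Frobenius product. On
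its eigenspace with eigenvalue $i\omega$, the map
$Y\mapsto\overline{\Psi Y\Psi^{-1}}$ is multiplication by the Bessel function
\begin{equation}\label{bessel}
\frac1{2\pi}\int_0^{2\pi}e^{i\kappa\omega\cos\tau}d\tau=J_0(\kappa\omega).
\end{equation}
For $\omega\ne0$ this tends to zero as $\kappa\to\infty$. So the map tends to the
orthogonal projection onto the matrices commuting with $K_0$.

The eigenvalues of $K_0$ are distinct. The commuting matrices are therefore block
diagonal, with $2\times2$ blocks of the form $aI+bJ$. Consequently
$$
\bar\cA\to\diag(a_jI+b_jJ),\qquad
-\bar\cD\to\diag(e_jI),\qquad \bar\cC\to\diag(c_jI).
$$
Here $a_j,e_j,c_j$ are the means of the diagonal entries of $A,E_1,C$ in the $j$th
block, and the term $b_jJ$ is absent from a $1\times1$ block.

The polynomial $q_j(s)=e_js^2+2a_js+c_j$ satisfies $q_j(0)>0>q_j(1)$. As its
degree is at most two, it has a root $s_j\in(0,1)$ at which its derivative
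$2(a_j+e_js_j)$ is negative. Hence $\diag(s_jI)$ is a positive definite
stabilizing solution of (\ref{are}) with the limiting coefficients. The derivative
of (\ref{are}) at a stabilizing solution is invertible, so such a solution
persists for large finite $\kappa$. Fix one such $\kappa$. Theorem 1(i) and
(\ref{change}) give (c), with $R=\Psi^\top Y\Psi$.

(c)$\Rightarrow$(b). Let $u=-B_1^\top Rx$ and $r=w-\gamma^{-2}B_2^\top Rx$. The
closed loop is $\dot x=(A_V+E_1R)x+B_2r$. Since $R$ is stabilizing, there is $c>1$,
independent of $T$, with
$$
\int_0^T(|x|^2+|w|^2)dt\le c\Bigl(|x(0)|^2+\int_0^T|r|^2dt\Bigr).
$$
Integrating (\ref{squares}) with $X=R$ and using this bound, we obtain
$$
\int_0^T\Bigl(\frac{\gamma^2}c|x|^2+|z|^2+|u|^2\Bigr)dt\le
(\|R(0)\|+\gamma^2)|x(0)|^2+\gamma^2\Bigl(1-\frac1c\Bigr)\int_0^T|w|^2dt .
$$
This proves (\ref{level}) and the bound on the gain. For $w=0$ all solutions of
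the periodic closed loop are square integrable, so it is exponentially stable.

(b)$\Rightarrow$(a). Suppose $h(1)\ge0$. We construct a disturbance that cancels
the control. We have $E_1\ge0$, and with $F=E_1^{1/2}$ we have
$h(1)=\tr A+\|LF\|_*$. The singular value decomposition gives a matrix $\Delta$
with $\|\Delta\|\le1$ and $\tr(F\Delta L)=\|LF\|_*$.

Since $[B_1\ F][B_1\ F]^\top=\gamma^{-2}B_2B_2^\top$, the matrices $[B_1\ F]$ and
$B_2$ have the same range. Put $\Sigma=\gamma B_2^+[B_1\ F]$, where $B_2^+$ is the
pseudoinverse. Then $\gamma^{-1}B_2\Sigma=[B_1\ F]$. Also
$\Sigma\Sigma^\top=B_2^+B_2$ is an orthogonal projection, so $\|\Sigma\|\le1$.

Let $x$ be any solution of $\dot x=(A_V+F\Delta L)x$. Let $u$ be the response of
the controller to this $x$, and set
$$
w=\gamma^{-1}\Sigma\begin{pmatrix}-u\\ \Delta Lx\end{pmatrix}.
$$
Then $B_1u+B_2w=F\Delta Lx$, so $(x,u)$ is the closed-loop solution for this $w$.
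Moreover $\gamma^2|w|^2\le|u|^2+|z|^2$, and (\ref{level}) gives
$\delta\int_0^\infty|x|^2dt\le\beta|x(0)|^2$. The fundamental matrix $\Phi$ of
$A_V+F\Delta L$ is thus square integrable on $[0,\infty)$. But Liouville's formula
gives
$$
\|\Phi(t)\|_F^2\ge n(\det\Phi(t))^{2/n}
=n\exp\Bigl(\frac2n\Bigl(t\,h(1)+\int_0^t\tr V\,ds\Bigr)\Bigr),
$$
which is bounded away from zero by (\ref{vib}). This is a contradiction.
\eop

In the output feedback problem there are two coupled Riccati equations, and one
vibration has to serve both. This is why the whole interval $0\le\theta\le1$
enters. The next theorem also allows the vibration to be confined to a subspace,
provided that the subspace generates all matrices under commutation.

\begin{theorem}
Let $\cV$ be a linear space of matrices that generates the Lie algebra of all real
$n\times n$ matrices. For system (\ref{sys}) and any $\gamma>0$, the following are
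equivalent.
\begin{enumerate}
\item[\rm(a)] $h(\theta)<0$ for every $\theta\in[0,1]$.
\item[\rm(b)] Some vibration, not necessarily with values in $\cV$, and some
output feedback controller attain the level $\gamma$.
\item[\rm(c)] There is a smooth $2\pi$-periodic function $U$, with zero mean and
values in $\cV$, with the following property. For $V=\ve^{-1}U(t/\ve)$ and all
small $\ve>0$, some linear periodic output feedback controller of order $n$ makes
the closed loop exponentially stable with gain less than $\gamma$.
\end{enumerate}
\end{theorem}

{\it Proof.} The implication (c)$\Rightarrow$(b) was noted after (\ref{level}).

(b)$\Rightarrow$(a). Take $\delta,\beta$ from (\ref{level}), put
$\tilde C=C+\delta I$, and fix $T>0$. Consider the two problems
\begin{equation}\label{XZ}
\cR_0[Z]=-\delta I,\quad Z(0)=\beta I;\qquad\qquad
\cR_1[X]=-\delta I,\quad X(T)=0 .
\end{equation}
We first show that both solutions exist on $[0,T]$ and that $X\le Z$. This is a
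version of the classical coupling condition \cite{BB,DGKF}. We prove it because
our controllers need not be linear.

With zero data, (\ref{level}) forces $x=0$ and $u=0$. So the controller maps
$y=0$ to $u=0$. Suppose that $Z$ exists on $[0,s]$, and let $\xi\in{\bf R}^n$. On
$[0,s]$ define
\begin{equation}\label{past}
\dot x=(A_V+EZ)x,\quad x(s)=\xi,\qquad w=\gamma^{-2}B_2^\top Zx,\qquad v=-Mx .
\end{equation}
Then $y=0$, so this $x$, together with $u=0$, is the closed-loop solution on
$[0,s]$ for the data $x(0),w,v$. Along it
$\frac d{dt}x^\top Zx=x^\top(ZEZ+N-\tilde C)x$, and therefore
\begin{equation}\label{pastcost}
\int_0^s\bigl(x^\top\tilde Cx-\gamma^2|w|^2-\gamma^2|v|^2\bigr)dt
=\beta|x(0)|^2-\xi^\top Z(s)\xi .
\end{equation}
By (\ref{level}), $Z(s)\ge0$. If $\Phi$ is the fundamental matrix of $A_V$, then
$\frac d{dt}\Phi^\top Z\Phi\le\Phi^\top N\Phi$, which bounds $Z$ from above on
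bounded intervals. So $Z$ exists for all $t\ge0$.

Now suppose that $X$ exists on $[s,T]$, where $0\le s<T$. Its equation can be
written as $\dot X+\tilde A^\top X+X\tilde A=-\tilde C$ with
$\tilde A=A_V+\frac12E_1X$. Hence $X>0$ on $[s,T)$. On $[s,T]$ define
$$
\dot x_*=(A_V+E_1X)x_*,\quad x_*(s)=\xi,\qquad p=Xx_*,
$$
$$
u_*=-B_1^\top p,\qquad w_*=\gamma^{-2}B_2^\top p .
$$
Then $\dot p=-A_V^\top p-\tilde Cx_*$ and $p(T)=0$.

Continue the disturbances (\ref{past}) by $w=w_*$ and $v=0$ on $(s,T]$, and let
$(x,u)$ be the closed-loop solution on $[0,T]$. By causality and uniqueness it is
unchanged on $[0,s]$, so $x(s)=\xi$. Integration of $\frac d{dt}p^\top x$ gives
$$
\xi^\top X(s)\xi=\int_s^T\bigl(x_*^\top\tilde Cx+u_*^\top u-\gamma^2|w_*|^2\bigr)dt .
$$
The same identity holds with $(x_*,u_*)$ in place of $(x,u)$. Combining the two,
\begin{align*}
&\int_s^T\bigl(x^\top\tilde Cx+|u|^2-\gamma^2|w_*|^2\bigr)dt\\
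&\qquad=\xi^\top X(s)\xi+
\int_s^T\bigl((x-x_*)^\top\tilde C(x-x_*)+|u-u_*|^2\bigr)dt
\ \ge\ \xi^\top X(s)\xi .
\end{align*}
Add (\ref{pastcost}) and compare with (\ref{level}). The result is $X(s)\le Z(s)$.
So $X$ cannot blow up, it exists on $[0,T]$, and $0<X\le Z$ on $[0,T)$.

The next step eliminates the vibration, except for its trace. Suppose that
$h(\theta)\ge0$ for some $\theta\in[0,1]$, and put
$$
P=\theta X+(1-\theta)Z .
$$
On $[0,T)$ we have $0<X\le P\le Z$, and (\ref{XZ}) gives
\begin{equation}\label{Peq}
\dot P+A_V^\top P+PA_V+\theta XEX+(1-\theta)ZEZ-\theta XGX+C_\theta+\delta I=0 .
\end{equation}
The terms containing $E$ satisfy
$$
\theta XEX+(1-\theta)ZEZ=PEP+\theta(1-\theta)(Z-X)E(Z-X)\ge PEP .
$$
Since $P^{-1}\le X^{-1}$, we also have $XP^{-1}X\le X\le P$. Hence
$\tr(P^{-1}XGX)\le\tr(GP)$. Multiply (\ref{Peq}) by $P^{-1}$ and take the trace:
$$
\frac d{dt}\log\det P+2\tr V\le-f_\theta(P)-\delta\tr P^{-1}
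\le-\delta n(\det P)^{-1/n}.
$$
The last inequality uses (\ref{var}) and the inequality between the arithmetic
and geometric means. With $\rho(t)=\exp\bigl(\frac2n\int_0^t\tr V\,ds\bigr)$ it
becomes
$$
\frac d{dt}\bigl[\rho\,(\det P)^{1/n}\bigr]\le-\delta\rho .
$$
The expression in brackets is positive on $[0,T)$, and at $t=0$ it is at most
$\beta$. So $\delta\int_0^T\rho\,dt\le\beta$. Since $T$ is arbitrary, this
contradicts (\ref{vib}).

(a)$\Rightarrow$(c). Consider the points $(f_0(P),f_1(P))\in{\bf R}^2$, $P>0$. If
their convex hull missed the open negative quadrant, a separating line would give
$\theta\in[0,1]$ with $f_\theta=(1-\theta)f_0+\theta f_1\ge0$ for all $P>0$. By
(\ref{var}) this contradicts (a). So there are finitely many $P_j>0$ and positive
weights $\mu_j$ with sum one such that
$$
\sum_j\mu_jf_\theta(P_j)<0\qquad(\theta=0,1).
$$

Let $\Gamma$ be the group of signed permutation matrices with determinant one. It
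contains the quarter turn in every coordinate plane. Therefore the mean of
$OSO^\top$ over $O\in\Gamma$ equals $n^{-1}(\tr S)I$ for every symmetric $S$. From
the definition of $\cH_\theta$,
$$
\cH_\theta(O\Psi,I)=O\cH_\theta(\Psi,I)O^\top,\qquad
\tr\cH_\theta(\Psi,I)=f_\theta(\Psi^\top\Psi).
$$
List the matrices $OP_j^{1/2}$ as $\Psi_1,\ldots,\Psi_l$, and let
$\nu_1,\ldots,\nu_l$ be the corresponding weights $\mu_j/|\Gamma|$. Then
\begin{equation}\label{atoms}
\sum_i\nu_i\cH_\theta(\Psi_i,I)=\frac1n\sum_j\mu_jf_\theta(P_j)\,I<0
\qquad(\theta=0,1).
\end{equation}

If a subspace generates the Lie algebra of a connected Lie group, then every
element of the group is a finite product of exponentials of elements of the
subspace \cite{JS}. All $\Psi_i$ have positive determinant, so each
$\Psi_i^{-1}\Psi_{i+1}$ is a product of matrices $e^K$ with $K\in\cV$. This gives
a fixed compact path through $\Psi_1,\ldots,\Psi_l$, consisting of finitely many
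arcs $\Psi_\circ e^{sK}$, $0\le s\le1$.

Traverse this path smoothly during $0\le\tau\le\pi$, pausing at both ends of each
arc. Let the pause at $\Psi_i$ last at least $(1-\eta)\pi\nu_i$, where $\eta>0$ is
small. Extend the result to an even $2\pi$-periodic function $\Psi(\tau)$. Then
$U=-\Psi^{-1}\Psi'$ is smooth and takes values in $\cV$. It is odd, so its mean is
zero.

By (\ref{atoms}), the means of $\cH_0(\Psi,I)$ and $\cH_1(\Psi,I)$ are negative
definite if $\eta$ is small enough. Put $\lambda_1=1$, and choose $\lambda_0>1$ so
close to $1$ that the mean of $\cH_0(\Psi,\lambda_0I)$ is still negative definite.
For $\theta=0,1$ let $\Pi_\theta$ be a symmetric periodic function with
$$
\Pi_\theta'=\overline{\cH_\theta(\Psi,\lambda_\theta I)}-\cH_\theta(\Psi,\lambda_\theta I),
$$
and define
$$
X=\Psi^\top(I+\ve\Pi_1)\Psi,\qquad Z=\Psi^\top(\lambda_0I+\ve\Pi_0)\Psi .
$$
For these two functions the bracket in (\ref{change}) equals
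$\overline{\cH_\theta(\Psi,\lambda_\theta I)}+O(\ve)$, with $\theta=1$ and
$\theta=0$ respectively. So for all small $\ve$,
\begin{equation}\label{ineq}
X>0,\quad W:=Z-X>0,\quad Q_1:=-\cR_1[X]>0,\quad Q_0:=-\cR_0[Z]>0 .
\end{equation}
Fix such an $\ve$. By continuity and periodicity, (\ref{ineq}) remains true for
the same $X,Z$ when $\gamma$ is slightly decreased. It therefore suffices to
derive from (\ref{ineq}) exponential stability with gain at most $\gamma$.

We use the central controller of \cite{DGKF}, with an extra term that accounts
for $Q_1\ne0$:
$$
u=-B_1^\top X\hat x,\qquad \hat x(0)=0,
$$
$$
\dot{\hat x}=(A_V+EX-W^{-1}Q_1)\hat x+B_1u+\gamma^2W^{-1}M^\top(y-M\hat x).
$$
Let $e=x-\hat x$ and $r=w-\gamma^{-2}B_2^\top Xx$. Then
$$
\dot e=(A_V+EX)e+B_2r-\gamma^2W^{-1}M^\top(Me+v)+W^{-1}Q_1\hat x .
$$
Subtracting $\cR_1[X]$ from $\cR_0[Z]$ gives
$$
\dot W+(A_V+EX)^\top W+W(A_V+EX)=Q_1-Q_0-WEW-XGX+N .
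$$
Consequently
\begin{align*}
\frac d{dt}e^\top We
&=e^\top(Q_1-Q_0-XGX)e+2e^\top Q_1\hat x\\
&\qquad+\bigl(2e^\top WB_2r-e^\top WEWe\bigr)
-\gamma^2\bigl(2e^\top M^\top v+|Me|^2\bigr)\\
&\le e^\top(Q_1-Q_0-XGX)e+2e^\top Q_1\hat x+\gamma^2|r|^2+\gamma^2|v|^2 .
\end{align*}
Add this to (\ref{squares}), in which $|u+B_1^\top Xx|^2=e^\top XGXe$ and
$x=e+\hat x$. We get
$$
\frac d{dt}\bigl(x^\top Xx+e^\top We\bigr)+|z|^2+|u|^2-\gamma^2(|w|^2+|v|^2)
\le-\hat x^\top Q_1\hat x-e^\top Q_0e .
$$
The forms $x^\top Xx+e^\top We$ and $\hat x^\top Q_1\hat x+e^\top Q_0e$ are
periodic and positive definite in $(x,\hat x)$. Taking $w=0$, $v=0$ proves
exponential stability. Integration proves the bound on the gain.
\eop

Condition (\ref{vib}) can be relaxed at the cost of strictness. If we only know
that $t^{-1}\int_0^t\tr V\,ds\to0$, then $V+\eta I$ satisfies (\ref{vib}) for each
$\eta>0$. Apply Theorems 2 and 3 with $A-\eta I$ in place of $A$, and let
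$\eta\downarrow0$. It follows that the conditions (a), with $\le$ in place of $<$,
are necessary for such $V$ as well.

Denote by $\gamma_{\rm sf}$ and $\gamma_{\rm of}$ the infima of the levels
attainable by vibrations with state feedback and with output feedback, where
$\inf\emptyset=\infty$. Define also two numbers in $[0,\infty]$:
$$
\gamma_u=\sup\{s\ge0:\ s^2B_1B_1^\top\le B_2B_2^\top\},\qquad
\gamma_y=\sup\{s\ge0:\ s^2M^\top M\le L^\top L\}.
$$

\begin{corollary}
For system (\ref{sys}) with $L\ne0$, the levels $\gamma_{\rm sf}$ and
$\gamma_{\rm of}$ depend on $A$ only through $\tr A$. Put $\alpha=-\tr A$ and
$\sigma=\|LB_2\|_*$.
\begin{enumerate}
\item If $\tr A\ge0$, then $\gamma_{\rm sf}=\gamma_u$ and
$\gamma_{\rm of}=\sqrt{\gamma_u^2+\gamma_y^2}$.
\item If $\tr A<0$ and $B_1=0$, then $\gamma_{\rm sf}=\gamma_{\rm of}=\sigma/\alpha$.
\item If $\tr A<0$, $B_1=B_2\ne0$ and $M=L$, then
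$$
\gamma_{\rm sf}=\frac{\sigma}{\sqrt{\alpha^2+\sigma^2}},\qquad
\gamma_{\rm of}=\frac{2\sigma}{\alpha+\sqrt{\alpha^2+2\sigma^2}} .
$$
\end{enumerate}
\end{corollary}

{\it Proof.} The first assertion follows from (\ref{h}). The value $h(\theta)$ is
finite exactly when $\theta\gamma^2\le\gamma_u^2$ and
$(1-\theta)\gamma^2\le\gamma_y^2$. This holds for $\theta=1$ if and only if
$\gamma\le\gamma_u$. It holds for some $\theta$ if and only if
$\gamma^2\le\gamma_u^2+\gamma_y^2$. In case 1 every finite value of $h$ is
nonnegative, which gives the formulas.

In case 2 we have $f_\theta\le f_1$, so $h(\theta)\le h(1)=-\alpha+\sigma/\gamma$.

In case 3,
$$
h(\theta)=-\alpha+\frac\sigma\gamma\sqrt{(1-\theta\gamma^2)(1-(1-\theta)\gamma^2)}
$$
when both factors under the root are nonnegative, and $h(\theta)=-\infty$
otherwise. Setting $\theta=1$ gives $\gamma_{\rm sf}$. For $\gamma^2\le2$ the
maximum of $h$ is $h(1/2)=-\alpha+\sigma(1-\gamma^2/2)/\gamma$, and for
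$\gamma^2>2$ we have $h\equiv-\infty$. This gives $\gamma_{\rm of}$.
\eop

{\bf Example.} The plant treated numerically in \cite{SS} has
$$
A=\begin{pmatrix}0&1\\-0.27&-2.8\end{pmatrix},\qquad B_1=0,\qquad
B_2=\begin{pmatrix}0\\1\end{pmatrix},\qquad L=I .
$$
The levels reported there, with one vibrating entry, range from $3.704$ (no
vibration) down to $0.556$. By Corollary 1, the infimum over all vibrations is
$1/2.8\approx0.357$.

To approach it, let $\kappa\approx1.2024$ be half the first positive zero of
$J_0$, and take
$$
K=\kappa\begin{pmatrix}0&1/p\\-p&0\end{pmatrix},\qquad p>0 .
$$
In the coordinates $(px_1,x_2)$ we have $K=\kappa J$. The nonzero frequencies in
(\ref{bessel}) are $\omega=\pm2$, so averaging is exactly the projection used in
the proof of Theorem 2. For $Y=sI$, equation (\ref{are}) reduces to
$$
\frac{s^2}{2\gamma^2}-2.8\,s+\frac{1+p^{-2}}2=0 .
$$
It has a positive stabilizing root when $\gamma>\gamma_p=\sqrt{1+p^{-2}}/2.8$.
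Every such level is therefore attained by $\ve^{-1}\sin(t/\ve)K$ for small $\ve$.

\begin{center}
\begin{tabular}{|c|c|}
\hline
$p$&$\gamma_p$\\
\hline
1&0.505\\
2&0.399\\
5&0.364\\
10&0.359\\
$\to\infty$&0.357\\
\hline
\end{tabular}
\end{center}

The intermediate values of $\theta$ in Theorem 3 matter already for $n=1$. Take
$A=a>0$ and $B_1=B_2=L=M=1$. Without vibrations, the conditions of \cite{DGKF}
give the optimal output feedback level $a+\sqrt{a^2+2}$. The inequalities $h(0)<0$
and $h(1)<0$ alone would allow every $\gamma>1$. The true limit is
$\gamma_{\rm of}=\sqrt2$, for every $a>0$.

These limits place no bound on the size of the vibration. We have not determined
the best level under an amplitude bound, or for a general subspace $\cV$ that
generates a smaller Lie algebra.

\end{document}
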